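# On the Observation closest to the Origin under Affine Normalization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $X_n^*$ be the point of least Euclidean norm in an i.i.d. sample of size $n$ in $\mathbb R^d$, normalized by arbitrary invertible affine maps. For limit laws not concentrated on a convex quadric, we prove that convergence of this single point is equivalent to an affine form of regular variation. The restriction on the limit cannot be dropped. The equivalence holds for every norm if the limit has a density. For the Euclidean norm we also find all limit laws that are not concentrated on a hyperplane.

**Contents.**

1. Introduction
2. Affine Regular Variation and the Closest Observation
3. The Limit Laws

Acknowledgement

References

*Keywords and phrases:* affine regular variation, implicit extremes, nearest neighbour, exponential families.

## 1. Introduction.

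Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$. Among the first $n$ let $X_n^*$ have the least norm, ties being broken at random. The norm is Euclidean unless we say otherwise. De Haan and Resnick (1979) proved that $c_n^{-1}X_n^*$ has a limit with nondegenerate modulus exactly when the law of $X$ varies regularly at $0$.

A scalar $c_n$ is inadequate if the law is thinner in some directions than in others, or if the origin lies outside its support. Our question is therefore for which distributions there are invertible affine maps $\alpha_n$ with

$$\alpha_n^{-1}X_n^*\Rightarrow Y,\tag{1}$$

and which $Y$ can occur.

Scheffler and Stoev (2017) extended the scalar theorem, in its version for maxima, to homogeneous loss functions. More general normalizations appear in Heffernan and Resnick (2007) and Balkema and Embrechts (2007), where the ordering variable or the threshold is normalized together with the vector. No such information is given in (1). The maps $\alpha_n$ need not respect spheres, and (1) can hold while $|X_n^*|$ has no nondegenerate limit under any centering and scaling. We know of no earlier converse theorem for (1).

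A law is *full* if it is not concentrated on a hyperplane. A *convex quadric* is a level set of a nonconstant convex polynomial of degree at most two. Hyperplanes, ellipsoids and elliptic paraboloids are examples.

In section 2 we prove that (1) is equivalent to affine regular variation when $Y$ is not concentrated on a convex quadric. In section 3 we determine all full limit laws. Every full law on a convex quadric turns out to be a limit. We do not describe the domains of attraction of these exceptional laws, and we do not treat limits that are not full.

## 2. Affine Regular Variation and the Closest Observation.

Let Aff be the group of invertible affine maps of $\mathbb R^d$, viewed as matrices of size $d+1$. Its Lie algebra consists of the affine vector fields $\xi$. We write $\xi f=\frac{d}{dt}f\circ e^{t\xi}|_{t=0}$ and $u^\xi=e^{\xi\log u}$, and $g\mu$ denotes the image of a measure $\mu$ under $g$.

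Let $F$ be the distribution function of $|X|$. Given $X$, choose $U$ uniformly in $[F(|X|-),F(|X|)]$. Then $U$ is uniform on $(0,1)$, and $X_n^*$ is the observation with the least $U_i$.

Consider a measurable $\alpha:[1,\infty)\to\mathrm{Aff}$ and an affine vector field $B$ with

$$\alpha(t)^{-1}\alpha(t/u)\to u^B\qquad(t\to\infty)\tag{2}$$

locally uniformly in $u>0$. For a probability measure $S$ on $\mathbb R^d$, the following two conditions are equivalent.

(i) $tP[(tU,\alpha(t)^{-1}X)\in\cdot\,]\to\Lambda$ vaguely on $[0,\infty)\times\mathbb R^d$, where $\Lambda$ is the image of $du\,S(d\theta)$ under $(u,\theta)\mapsto(u,u^B\theta)$.

(ii) $P[\alpha(1/U)^{-1}X\in\cdot\mid U\le v]\Rightarrow S$ as $v\downarrow0$.

Indeed, (ii) says that $tP[(tU,\alpha(1/U)^{-1}X)\in\cdot\,]\to du\,S(d\theta)$. By (2) this is the same as (i), because the strip $u<\delta$ has mass at most $\delta$.

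If such an $\alpha$ exists, we call $X$ *affinely regularly varying* with exponent $B$ and spectral measure $S$. Throughout, $W$ is standard exponential and $\Theta$ is independent of $W$ with law $S$.

**Theorem 1.**

*Suppose the law of $Y$ is not concentrated on a convex quadric. Then (1) holds for some $\alpha_n\in\mathrm{Aff}$ if and only if $X$ is affinely regularly varying for some $B,S$ with*
$$Y\overset d=W^B\Theta .$$
*In that case one may take $\alpha_n=\alpha(n)$.*

*The same holds for an arbitrary norm if the law of $Y$ vanishes on the boundary of every convex set, in particular if it has a density.*

**Proof:**

Let $\mu$ be the law of $Y$. Under either hypothesis it is full. The law of $X_n^*$ is $E[n(1-U)^{n-1};X\in\cdot\,]$. Replacing the weight by $te^{-tU}$, where $t/n\to1$, changes this by $o(1)$ in total variation. For norming maps $\alpha_t$ put
$$\pi_t(du,dy)=te^{-u}P[tU\in du,\ \alpha_t^{-1}X\in dy].$$
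The first marginal is $e^{-u}du$ on $[0,t]$. With $\alpha_t=\alpha_{[t]}$, relation (1) says that the second marginal tends to $\mu$.

If (i) holds and $\alpha_t=\alpha(t)$, then $\pi_t\Rightarrow e^{-u}\Lambda$, which is the law of $(W,W^B\Theta)$. This proves sufficiency.

Now assume (1). We use the convergence of types theorem (Billingsley, 1966): if $\mu_j\Rightarrow\mu$ and $g_j\mu_j\Rightarrow\mu'$ with both limits full, then $(g_j)$ is relatively compact in Aff and each limit point maps $\mu$ to $\mu'$. In particular $K=\{k\in\mathrm{Aff}:k\mu=\mu\}$ is compact. Let $\mathfrak k$ be its Lie algebra.

*Step 1. Limit points.* The measures $\pi_t$ are tight as $t\to\infty$, and

$$\pi_{\lambda t}\text{ is the image of }\lambda e^{(1-\lambda)u}\pi_t\text{ under }(u,y)\mapsto(\lambda u,\alpha_{\lambda t}^{-1}\alpha_ty).\tag{3}$$

Let $\pi_{t_j}\Rightarrow\pi$ and $\lambda_j\to\lambda>0$. The weights in (3) are uniformly integrable. The second marginal $\mu_\lambda$ of $\lambda e^{(1-\lambda)u}\pi$ is equivalent to $\mu$, hence full. So $\alpha_{t_j}^{-1}\alpha_{\lambda_jt_j}$ is relatively compact, and each limit point $g$ satisfies $g\mu=\mu_\lambda$.

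Until Step 7 we make the following assumption.

(A) Every limit point $\pi$ is the law $\pi^V$ of $(V(Y),Y)$ for some function $V$.

Such a $V$ belongs to the set $\mathcal V$ of standard exponential variables in $L^2(\mu)$ for which
$$\mu^V_\lambda=\lambda e^{(1-\lambda)V}\mu$$
is an affine image of $\mu$ for every $\lambda>0$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$.

*Step 2. A flow on $\mathcal V$.* If $V\in\mathcal V$ and $g\mu=\mu_\lambda^V$, then $\lambda V\circ g\in\mathcal V$, because $g^{-1}\mu^V_{\lambda\kappa}=\mu_\kappa^{\lambda V\circ g}$.

Say that $\xi$ has score $\sigma(\xi)\in L^2(\mu)$ if $\int\xi\phi\,d\mu=\int\phi\,\sigma(\xi)\,d\mu$ for all $\phi\in C_c^\infty$. The map $\sigma$ is linear on its domain. Testing with $\phi\circ e^{t\xi}$ shows that its kernel is $\mathfrak k$. Hence finitely many functions $gK\mapsto\int\phi_i\circ g\,d\mu$ embed a neighbourhood of the base point of $\mathrm{Aff}/K$.

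The equation $g\mu=\mu^V_{e^s}$ defines a curve in $\mathrm{Aff}/K$, continuous by convergence of types. The integrals $\int\phi_i\,d\mu^V_{e^s}$ are smooth in $s$, so the curve is smooth near $0$. Replacing $V$ by $\lambda V\circ g$ shows that it is smooth everywhere.

Fix an $\mathrm{Ad}K$-invariant complement $\mathfrak m$ of $\mathfrak k$. Let $g_s=g_s^V$ be the unique lift of the curve with $g_0=I$ and $g_s^{-1}\dot g_s\in\mathfrak m$, and put $V_s=e^sV\circ g_s$. Uniqueness gives
$$g^V_{s+t}=g_s^Vg_t^{V_s},\qquad (g_s^V)^{-1}=g_{-s}^{V_s},\qquad g_s^{V\circ k}=k^{-1}g_s^Vk\quad(k\in K).$$
So $V\mapsto V_s$ is a flow commuting with $K$. Differentiating $g_s^{-1}g_{s+t}\mu=\mu^{V_s}_{e^t}$ at $t=0$ gives

$$g_s^{-1}\dot g_s=\zeta(V_s),\qquad\text{where }\zeta(V)\in\mathfrak m\text{ is determined by }\sigma(\zeta(V))=1-V.\tag{4}$$

Thus $\mathcal V$ lies in a finite dimensional space and $\zeta$ is affine in $V$. The set $\mathcal V$ is bounded, and it is closed by Scheffé's lemma and convergence of types. So it is compact, and $V\mapsto\pi^V$ is a homeomorphism onto its image. By (3),

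$$\text{if }\pi_{t_j}\Rightarrow\pi^V\text{ and }s_j\to s,\text{ each limit point of }\pi_{t_j\exp s_j}\text{ is }\pi^{V_s\circ k}\text{ for some }k\in K.\tag{5}$$

*Step 3. A finite dimensional invariant space.* Call the curves $s\mapsto g_s^V$ and the one-parameter subgroups of $K$ *generating curves*. Let $\mathfrak g$ be the Lie algebra generated by their initial velocities, and $G$ the corresponding connected Lie subgroup. It is normalized by $K$, and it contains the curves by (4).

Let $G'$ be the group generated by the curves $\gamma$. The span of the vectors $\mathrm{Ad}(g)\dot\gamma(0)$, $g\in G'$, is invariant under every $\mathrm{ad}\,\dot\gamma(0)$, so it equals $\mathfrak g$. A basis $\mathrm{Ad}(g_i)\dot\gamma_i(0)$ gives a chart $(s_i)\mapsto\prod g_i\gamma_i(s_i)g_i^{-1}$ at the identity. Hence $G'=G$, and near any point the elements of $G$ are words of fixed length in generating curves.

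It follows that $g\mu$ is equivalent to $\mu$ for $g\in G$. The function $L(g)=\log(d\,g\mu/d\mu)$ satisfies

$$L(gg')=L(g)+L(g')\circ g^{-1}.\tag{6}$$

The densities of $\gamma(s)^{\pm1}\mu$ are bounded in some $L^p(\mu)$, $p>1$, when $s$ is bounded. By (6) and Hölder's inequality, each $|L(g)|$ has a finite exponential moment of some positive order, and $L$ is locally bounded in $L^2(\mu)$.

The maps $f\mu\mapsto\gamma(s)(f\mu)$ are isometries of $L^1(\mu)$. They are strongly continuous in $s$, as one sees by approximating $f$ with continuous functions of compact support. So $L(g)$ is continuous in probability, and hence in $L^1(\mu)$.

We claim that $\mathcal F=\mathrm{span}\{1,L(g):g\in G\}$ has finite dimension. For bounded $\eta$ put $f_\eta(g)=\int\eta L(g)\,d\mu$. By (6), $s\mapsto f_\eta(g\gamma(s))$ is a linear combination of $1,s,e^s$, so it is annihilated by $\partial_s^3-\partial_s^2$. Setting $s=0$ gives $D_\gamma f_\eta=0$ in the sense of distributions on $G$. Here $D_\gamma$ is a left invariant operator with leading term $\dot\gamma(0)^3$, not depending on $\eta$.

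Let $\mathcal I$ be the left ideal generated by the $D_\gamma$ in the enveloping algebra of $\mathfrak g$. By Gabber (1981), for any left ideal $\mathcal I$ the radical of the associated graded ideal in the symmetric algebra is closed under the Poisson bracket. In our case this radical contains every $\dot\gamma(0)$, and therefore all of $\mathfrak g$. So $\mathcal I$ has finite codimension.

In particular $\mathcal I$ contains a nonzero polynomial in a left invariant Laplacian. By analytic elliptic regularity each $f_\eta$ is real analytic. It is thus determined by the functional $D\mapsto Df_\eta(I)$, which vanishes on $\mathcal I$. The $f_\eta$ therefore span a finite dimensional space, and the claim follows.

The space $\mathcal F$ contains $\mathcal V$ and is invariant under $G$ and $K$. The affine action $f\mapsto L(g)+f\circ g^{-1}$ of $G$ on $\mathcal F$ is continuous, hence smooth. So for $\xi\in\mathfrak g$ and $f\in\mathcal F$, both $\xi f$ and $\sigma(\xi)=\frac d{dt}L(e^{t\xi})|_{t=0}$ are defined and lie in $\mathcal F$. The flow solves the quadratic equation
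$$\dot V=V+\zeta(V)V .$$
It is therefore continuous, and $\ddot V$ is bounded on $\mathcal V$.

*Step 4. Two estimates.* Below, $C$ denotes constants independent of $V\in\mathcal V$ and $s$. There is $\delta>0$ with $\int e^{\delta|f|}d\mu\le2$ for $f\in\mathcal F$, $\|f\|\le1$. The relative entropy of $\mu^V_{e^s}$ with respect to $\mu$ is $s+e^{-s}-1$. So the entropy inequality gives $\delta\int|f\circ g_s|\,d\mu\le s+e^{-s}$ for these $f$. All norms on $\mathcal F$ are equivalent, whence

$$\|f\circ g_s\|\le C(s+e^{-s})\|f\|,\qquad f\in\mathcal F.\tag{7}$$

Next let $V^r$ be a smooth curve in $\mathcal V$ with $V^0=V$, and with first and second derivatives $Z$ and $Z'$ at $r=0$. Since each $V^r$ is exponential,
$$\int e^{(1-\lambda)(V^r-V)}d\mu^V_\lambda=1 .$$
The exponential moments allow us to differentiate twice in $r$. This gives $(\lambda-1)\int Z^2d\mu^V_\lambda=\int Z'd\mu^V_\lambda$. Together with (7),

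$$\|Z\circ g_s\|^2\le C\|Z'\|\,|s|e^{-s},\qquad|s|\ge1.\tag{8}$$

*Step 5. Homogeneous elements.* For $V\in\mathcal V$ put $\nu=e^V\mu$ and consider the linear subspace
$$R_V=\{(\xi V,\ \xi V-\sigma(\xi)):\xi\in\mathfrak g\}\subset\mathcal F^2 .$$
The second entry is the derivative at $0$ of $-\log(d\,e^{t\xi}\nu/d\nu)$. If $g\in G$ and $g\mu=\mu^V_{e^s}$, then $V'=e^sV\circ g$ satisfies $e^{V'}\mu=e^sg^{-1}\nu$. Conjugating $\xi$ by $g$ gives

$$R_{V'}=\{(e^sf\circ g,\ f'\circ g):(f,f')\in R_V\}.\tag{9}$$

Taking $\xi=-\zeta(V)$ gives

$$(V-\dot V,\ 1-\dot V)\in R_V.\tag{10}$$

Call $V$ *homogeneous* if $(V,1)\in R_V$, that is, if $BV=V$ and $\sigma(B)=V-1$ for some $B\in\mathfrak g$. These two equations integrate to

$$V\circ e^{sB}=e^sV,\qquad e^{sB}\nu=e^{-s}\nu,\qquad e^{-sB}\mu=\mu^V_{e^s}.\tag{11}$$

Conversely, any $V\in\mathcal F$ satisfying the two equations satisfies (11). Taking total masses shows that it is exponential, so it lies in $\mathcal V$.

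Put $\mathrm{rk}\,f=\dim(\mathfrak gf+\mathbb Rf)$ for $f\in\mathcal F$. This function is lower semicontinuous. It is invariant under $G$, $K$ and positive scalars, hence under the flow.

**Claim 1.** *If* rk *is constant on a compact flow-invariant subset of $\mathcal V$, then every point $V$ of that set is homogeneous.*

We have $\dot V\in\mathfrak gV+\mathbb RV$, so $e^s\dot V\circ g_s\in\mathfrak gV_s+\mathbb RV_s$. A continuous family of linear maps of constant rank on a compact set has bounded right inverses on the ranges. By (8) we can therefore write, for $s\le-1$,
$$e^s\dot V\circ g_s=\xi_sV_s+a_sV_s,\qquad|\xi_s|+|a_s|\le C|s|^{1/2}e^{s/2}.$$
By (9), the pair
$$\big(\dot V-a_sV,\ (\xi_sV_s-\sigma(\xi_s))\circ g_s^{-1}\big)$$
lies in $R_V$. Since $g_s^{-1}=g_{-s}^{V_s}$, (7) bounds its second entry by $C|s|^{3/2}e^{s/2}$. Letting $s\to-\infty$ gives $(\dot V,0)\in R_V$. By (10), $(V,1-\dot V)\in R_V$.

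Apply this conclusion to $V_s$ and use (9) again:
$$(V,\ 1-\dot V_s\circ g^{V_s}_{-s})\in R_V .$$
By (8), $\dot V_s\circ g^{V_s}_{-s}\to0$ as $s\to-\infty$. Hence $(V,1)\in R_V$.

**Claim 2.** *The homogeneous elements form finitely many $K$-orbits.*

The $B\in\mathfrak g$ for which $V=1+\sigma(B)$ satisfies $BV=V$ form a real algebraic set. Such a set is a finite union of connected smooth manifolds (Bochnak, Coste and Roy, 1998, section 2.9). Take a smooth curve in one of them, with velocity $\xi$ at $B$. The corresponding curve in $\mathcal V$ has velocity $Z=\sigma(\xi)$, and $\xi V+BZ=Z$. Thus
$$((1-B)Z,\,-BZ)\in R_V .$$

By (8) and (11), $\|Z\circ e^{-sB}\|=O(|s|^{1/2}e^{-s/2})$ as $s\to\pm\infty$. So $Z$ lies in the sum $\mathcal F'$ of the generalized eigenspaces of $B$ on $\mathcal F$ whose eigenvalues have real part $1/2$.

By (9) with $g=e^{-sB}$, the map $(f,f')\mapsto((1-B)f,-Bf')$ preserves $R_V$. It is injective on $\mathcal F'\times\mathcal F'$, so it is a bijection of $R_V\cap(\mathcal F'\times\mathcal F')$. Hence $(Z,Z)\in R_V$. This says that $Z=\kappa V$ for some $\kappa$ with $\sigma(\kappa)=0$, that is, $\kappa\in\mathfrak k$.

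So every $K$-invariant polynomial on $\mathcal F$ is constant along the curve. These polynomials separate the $K$-orbits, which proves the claim.

*Step 6. Convergence.* Let $\Omega$ be the set of all $V\circ k$, where $k\in K$ and $\pi^V$ is a limit point of $\pi_t$. It is compact, and flow-invariant by (5). Put
$$\Gamma=\{f\in\mathcal F:\mathrm{rk}\,f\le\min\nolimits_\Omega\mathrm{rk}\}.$$
This set is closed. For $s\le0$ the linear map $f\mapsto e^sf\circ g_s$ preserves $\Gamma$ and has norm at most $C$ by (7). So

$$\mathrm{dist}(V_s,\Gamma)\le C\,\mathrm{dist}(V,\Gamma),\qquad s\le0.\tag{12}$$

By Claim 1, $\Omega\cap\Gamma$ consists of homogeneous elements. Let $O$ be a $K$-orbit in it. By Claim 2 we can choose $\eta>0$ such that
$$\mathcal N=\{V\in\Omega:\mathrm{dist}(V,O)\le\eta\}$$
contains no homogeneous element outside $O$. The compact set $\{V\in\Omega:\mathrm{dist}(V,O)=\eta\}$ then misses $\Gamma$. By (12), backward orbits starting in a sufficiently small neighbourhood $\mathcal N'$ of $O$ in $\Omega$ never reach this set. They therefore stay in $\mathcal N$.

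These backward orbits tend to $O$ uniformly. To see this, let $V'$ be a limit of points $V^j_{-s_j}$ with $V^j\in\mathcal N'$ and $s_j\to\infty$. The whole orbit of $V'$ lies in $\mathcal N$. In its forward limit set, the points of least rank form a nonempty compact invariant set. By Claim 1 they are homogeneous, so they lie in $O\subset\Gamma$. Now (12) gives
$$\mathrm{dist}(V',\Gamma)\le C\liminf_{s\to\infty}\mathrm{dist}(V'_s,\Gamma)=0 .$$
Thus $V'\in\Gamma\cap\mathcal N=O$.

Let $\Delta(\pi)$ be the distance from $\pi$ to $\{\pi^V:V\in O\}$ in a metric for weak convergence. For small $\epsilon>0$ we have just shown that there is $T>0$ with the following property. If $V\in\Omega$ and $\Delta(\pi^V)\le\epsilon$, then $\Delta(\pi^{V_{-s}\circ k})<\epsilon$ for all $s\ge T$ and $k\in K$. By (5) and tightness, for all large $t$,
$$\Delta(\pi_t)\le\epsilon\quad\text{implies}\quad\Delta(\pi_{te^{-s}})\le\epsilon\ \text{ for }T\le s\le2T .$$
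The premise holds for arbitrarily large $t$, since $O\subset\Omega$. Every number $\ge T$ is a sum of numbers in $[T,2T]$. Stepping backward, we get $\Delta(\pi_t)\le\epsilon$ for all large $t$. Hence $\Omega=O$.

Fix $V\in O$ and $B$ as in (11). Choose $k_j\in K$ so that $\pi_{e^j}\Rightarrow\pi^V$ under the norming $\alpha(e^j)=\alpha_{e^j}k_j$. By (3), each limit point $g$ of $\alpha(e^j)^{-1}\alpha(e^{j+1})$ satisfies $g\mu=\mu^V_e$ and $eV\circ g=V$. So $g\in e^{-B}K_V$, where $K_V\subset K$ is the group preserving both $V$ and $\nu$.

By (11), $e^B$ normalizes $K_V$. Multiplying the $k_j$ successively by elements of $K_V$, we can arrange that $\alpha(e^j)^{-1}\alpha(e^{j+1})\to e^{-B}$. Put
$$\alpha(e^{j+s})=\alpha(e^j)e^{-sB},\qquad0\le s<1 .$$
Then (2) holds, and by (3) and (11) we have $\pi_t\Rightarrow\pi^V$ under this norming.

Finally, $\theta(y)=V(y)^{-B}y$ is almost everywhere invariant under each $e^{sB}$. By (11),
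$$\nu\{V\le u,\ \theta\in A\}=uS(A),\qquad\text{where }S(A)=\nu\{V\le1,\ \theta\in A\}.$$
Thus $\pi^V$ is the law of $(W,W^B\Theta)$, and (i) follows.

*Step 7. Proof of* (A). First take the Euclidean norm. Let $\mathcal Q$ be the normed space of polynomials of degree at most two, modulo constants. Let $p_t\in\mathcal Q$ be the class of $y\mapsto|\alpha_ty|^2$, and put $q_t=p_t/\|p_t\|$. Pass to a subsequence with $\pi_t\Rightarrow\pi$ and $q_t\to q$. Then $q$ is convex and nonconstant.

The inequality $(u-u')(q_t(y)-q_t(y'))\ge0$ holds $\pi_t\otimes\pi_t$-almost everywhere, and it passes to the limit. Since $u$ has a continuous law,

$$q(y)=h(u)\qquad\pi\text{-almost surely},\tag{13}$$

with $h$ nondecreasing. We show that $h$ is strictly increasing, which gives (A).

The numbers $\mu\{p=0\}$, where $p$ is a polynomial of degree at most two, form a countable set. Indeed, let $\phi(y)$ be the vector of all monomials of degree at most two. Each such number equals $P[\phi(Y)\in H]$ for a linear subspace $H$, which we choose of least dimension $j$. If the number is positive, then $j$ independent copies of $\phi(Y)$ span $H$ with positive probability. Only countably many $H$ can have this property.

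Suppose now that $h$ takes the value $c$ precisely on an interval with endpoints $0\le a<b\le\infty$. Then
$$\mu_\lambda\{q=c\}=e^{-\lambda a}-e^{-\lambda b}.$$
By Step 1, $\mu_\lambda$ is an affine image of $\mu$. So this continuous function of $\lambda$ takes only countably many values, and it is constant. This forces $a=0$ and $b=\infty$. Then $\mu$ is concentrated on $\{q=c\}$, contrary to hypothesis.

Now take an arbitrary norm, and let $\pi_t\Rightarrow\pi$ along a subsequence. Fix $r>0$. There is a closed convex set $C_t$, the preimage of a ball under $\alpha_t$, such that $\pi_t$-almost everywhere $u<r$ implies $y\in C_t$ and $u>r$ implies $y\notin\operatorname{int}C_t$.

Let $C$ be the convex hull of the support of $\pi([0,r)\times\cdot\,)$. Each point of this support is a limit of points of $C_t$. So each interior point of $C$ has a neighbourhood that is eventually contained in $\operatorname{int}C_t$. Hence $\pi\{u>r,\ y\in\operatorname{int}C\}=0$. Since $\mu(\partial C)=0$, the events $\{u<r\}$ and $\{y\in C\}$ agree $\pi$-almost surely. Letting $r$ run through the positive rationals gives (A). ∎

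**Remark**

By (i), the points $(nU_i,\alpha(n)^{-1}X_i)$, $i\le n$, converge to a Poisson process with mean measure $\Lambda$. Under the hypotheses of Theorem 1, convergence of the closest observation thus forces joint convergence of the $k$ closest for every $k$, after a suitable choice of norming.

**Example**

Let $X$ have a density on the half-space $\{x_d\ge1\}$ that is continuous and positive at $(0,\dots,0,1)$. Write $y=(x,z)\in\mathbb R^{d-1}\times\mathbb R$ and take
$$\alpha_n(x,z)=\big(n^{-1/(d+1)}x,\ 1+\tfrac12n^{-2/(d+1)}z\big).$$
Then $Y$ has density $c_1\exp\{-c_2(|x|^2+z)^{(d+1)/2}\}$ on $z>0$, with positive constants $c_1,c_2$.

**Example**

Let $X=U(\cos\log U,\ b\sin\log U)$, with $b>1$ so close to $1$ that $|X|$ increases with $U$. Then $X=U^B(1,0)$ for a matrix $B$ with eigenvalues $1\pm i$. So $n^BX_n^*\Rightarrow W^B(1,0)$. This limit lives on a spiral, which lies on no quadric.

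Along subsequences, $n|X_n^*|$ converges to $W\{1+(b^2-1)\sin^2(\log W+c)\}^{1/2}$. This is not of extreme value type, so $|X|$ belongs to no domain of attraction for minima.

**Example**

The hypothesis on $Y$ cannot be reduced to fullness. Write $e^{i\cos s}=\sum_kc_ke^{iks}$, where the $c_k$ decay faster than any exponential, and put
$$\psi(u)=\epsilon\sum_kc_ku^{-ik}/\Gamma(1-ik).$$
Choose $\epsilon>0$ so small that $|\psi|\le1/2$. In the complex plane let $X=(1+U)e^{i\varphi}$, where $\varphi$ given $U$ has density $\{1+2\,\mathrm{Re}(\psi(U)e^{-i\varphi})\}/2\pi$.

Since $\int_0^\infty te^{-tu}\psi(u)\,du=\epsilon e^{i\cos\log t}$, we get $e^{-i\cos\log n}X_n^*\Rightarrow Y$. Here $Y$ has density $(1+2\epsilon\cos\varphi)/2\pi$ on the unit circle, and its only nontrivial affine symmetry is conjugation.

Any norming $\alpha$ with this limit is asymptotic to rotation by $\cos\log t$, up to that symmetry. So $\alpha(t)^{-1}\alpha(e^\pi t)$ is asymptotic to a reflection or to a rotation by $\pm2\cos\log t$. This is incompatible with (2).

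## 3. The Limit Laws

Not every law $W^B\Theta$ is a limit, because the ordering has to come from the Euclidean norm. Let $\rho$ be the least real part of an eigenvalue of the linear part of $B$.

**Theorem 2.**

*A full law occurs as the limit in (1), for the Euclidean norm and some $X$, if and only if it is concentrated on a convex quadric or it is the law of $W^B\Theta$, where for some nonconstant convex polynomial $q$ of degree at most two and some number $\beta$:*

(a) *$q(u^B\theta)=h(u)$ for all $u>0$ and $\theta\in\operatorname{supp}S$, with $h$ strictly increasing;*

(b) *the polynomials $u^{-\beta}q\circ u^B$, $u>0$, are bounded modulo constants;*

(c) *$0\le\beta\le2\rho$.*

The scalar limits of de Haan and Resnick correspond to $B=\rho I$, $q(y)=|y|^2$ and $\beta=2\rho$.

**Proof:**

Write $B=H+J+N$ for the real Jordan decomposition. The three terms commute, $H$ is diagonalizable over $\mathbb R$, the group $e^{sJ}$ is bounded, and $N$ is nilpotent. Condition (b) says that $Hq=\beta q$ and $Nq=0$ in $\mathcal Q$.

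*Necessity.* We need a theorem of Perron type (cf. Coffman, 1964). Let $M_j\to M$, all invertible, and let $x_{j+1}=M_jx_j$ with $x_0\ne0$. Then $|x_j|^{1/j}$ tends to the modulus $r$ of an eigenvalue of $M$. The limit points of $x_j/|x_j|$ lie in the sum of the generalized eigenspaces with eigenvalues of modulus $r$. For some solution, $r$ is the spectral radius.

To verify this, split the space at a gap between the moduli. In adapted norms, the ratio $z_j$ of the lower to the upper component satisfies $z_{j+1}\le\kappa z_j+o(1)$ on bounded ranges, with $\kappa<1$. So it tends to $0$ or to $\infty$, and it tends to $0$ if it vanishes at a late enough time. The three assertions follow.

Suppose (1) holds with a limit not concentrated on a convex quadric. Use the norming $\alpha$ of Theorem 1, and define $p_t,q_t$ as in Step 7. The sequence $p_{e^j}$ satisfies a recursion of the above kind, with $Mp=p\circ e^{-B}$. So $\|p_{e^j}\|^{1/j}\to e^{-\beta}$ for some $\beta$, and every limit point $q$ of $q_t$ satisfies $Hq=\beta q$ in $\mathcal Q$.

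Applying the same theorem to the rows of the linear part $A_j$ of $\alpha(e^j)$ gives $\|A_j\|^{1/j}\to e^{-\rho}$. Since $\|A_j\|^2\le C\|p_{e^j}\|$, we obtain $\beta\le2\rho$.

The maps $\alpha(e^j)$ are bounded. Otherwise, since $X_n^*$ is tight, dividing them by their norms would give in the limit a nonzero affine map vanishing at $Y$ almost surely. Hence $\beta\ge0$, and (c) holds.

By (13) and continuity, every limit point $q$ satisfies (a). By (2), the compact set of limit points is invariant under $q\mapsto q\circ e^{sB}/\|q\circ e^{sB}\|$. Take one such $q$, and let $N^mq$ be its last nonzero iterate in $\mathcal Q$. If $s\to\infty$ with $e^{sJ}\to I$, then
$$m!\,s^{-m}e^{-\beta s}q\circ e^{sB}\to N^mq .$$
So a positive multiple of $N^mq$ is a limit point too, and it satisfies (b).

*Sufficiency on a quadric.* Affine changes of coordinates for $Y$ can be absorbed in $\alpha_n$. A full $Y$ on a convex quadric may thus be written as $(x,w)$ with $|x|^2=1$, or as $(x,z,w)$ with $|x|^2+z=0$.

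Take $U$ uniform and independent of $Y$, and put $\epsilon=1/\log(e/U)$. In the first case let $X$ be the positive multiple of $(x,\epsilon w)$ with norm $1+U$. In the second case let $X$ be the positive multiple of $(\epsilon x,\frac12+\epsilon^2z,\epsilon^3w)$ with norm $(1+U)/2$.

At the closest observation $U=O_P(1/n)$ and $\epsilon\log n\to1$ in probability. The multiplier is $1+O_P(\epsilon^2)$ in the first case and $1+O_P(\epsilon^4)$ in the second. So (1) holds, with $\alpha_n$ given by the same expressions at $\epsilon=1/\log n$.

*Sufficiency in the remaining case.* Assume (a)–(c), and assume that $W^B\Theta$ is not concentrated on a convex quadric.

We first choose coordinates. Put the origin at a zero of $H$ and normalize $q(0)=0$. Then $Hq=\beta q$, and $Nq=c$ is a constant. The eigenvalues of $H$ on linear forms, which we call weights, are at least $\rho\ge\beta/2$. So
$$q=|x|^2+z,$$
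where $x$ is a vector of independent linear forms of weight $\beta/2$, and $z$ is a linear form of weight $\beta$. Either may be absent.

The linear part of $N$ is nilpotent and annihilates $|x|^2$, so it annihilates $x$. Hence $Nx=v$ is a constant vector, and $Nz=c-2\langle v,x\rangle$.

- If $\beta>0$, then $\rho>0$ and $N$ is linear, so $v=0$ and $c=0$. The forms $x,z$ are independent because their weights differ.
- If $\beta=0$, then $h(e^s)=q(e^{sJ}\theta)+cs$, where the first term is almost periodic. By (a), $c>0$. So $q$ is unbounded below, and again $z$ is independent of $x$.

Complete $x,z$ to a coordinate system by eigenforms $w_j$ of $H$ with $Nw_j\in\mathrm{span}(1,x,z,w_1,\dots,w_{j-1})$. We take these as the standard coordinates.

Next we construct the norming. Put
$$D_\epsilon(x,z,w)=(\epsilon x,\ \epsilon^2z,\ \epsilon^3w_1,\ \epsilon^4w_2,\dots),$$
$$N_\epsilon=D_\epsilon ND_\epsilon^{-1}+(2\epsilon zv+2\epsilon^2cx)\cdot\partial_x+2\epsilon^2cz\,\partial_z .$$
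This field commutes with $H$. It satisfies $N_\epsilon=O(\epsilon)$ and $D_\epsilon^{-1}N_\epsilon D_\epsilon=N+O(\epsilon^2)$. The constant term of $N_\epsilon w$ is $O(\epsilon^3)$. For $\omega=|x|^2+(z+\frac12)^2$, direct calculation gives $N_\epsilon\omega=4c\epsilon^2\omega$. If $z$ is absent, take $\omega=|x|^2$.

Let $\epsilon=s^{-2}$, and let $M(s)$ solve $M'=-MN_\epsilon$ with $M(\infty)=I$. Then $\omega\circ M(s)=\kappa(s)\omega$ with $\kappa(s)\to1$. Moreover
$$M(s)=I+\int_s^\infty N_{r^{-2}}\,dr+O(s^{-2}).$$
So $w\circ M(s)$ has linear part $w+o(1)$. Its constant term is $O(\epsilon)$, and it vanishes if $\beta>0$.

Let $\tau$ be translation by $\frac12$ in $z$, or the identity if $z$ is absent. For $s\ge1$ put
$$\alpha(e^s)=\tau M(s)D_\epsilon e^{-s(H+J)} .$$
The logarithmic derivative in $s$ is $-B+o(1)$, because the error terms commute with $H$ and $e^{sJ}$ is bounded. So (2) holds.

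Put $a(s)=\epsilon^2e^{-\beta s}$. The map $D_\epsilon e^{-sH}$ multiplies $x$ by $\sqrt a$, $z$ by $a$, and each $w_j$ by $o(\sqrt a)$. The last statement uses (c). Hence, locally uniformly in $y$,

$$|\alpha(e^s)y|^2=b(s)+a(s)\{q(e^{-sJ}y)+o(1)\},\tag{14}$$

where $b(s)$ does not depend on $y$.

Modulo constants, $q\circ e^{-sJ}=e^{\beta s}q\circ e^{-sB}$. So (a) gives, for $\theta,\theta'\in\operatorname{supp}S$,

$$q(e^{-sJ}\theta)-q(e^{-sJ}e^{-rB}\theta')=e^{\beta s}\{h(e^{-s})-h(e^{-s-r})\}.\tag{15}$$

For each $\delta>0$ the right side is bounded away from zero over all $s$ and all $r\ge\delta$. Otherwise some limit $\tilde q$ of the $q\circ e^{-sJ}$ would make $\tilde q(u^B\theta)$ independent of $\theta$ and constant on an interval of $u$. By analyticity it would be constant for all $u$. Since $\tilde q$ is convex and nonconstant, $W^B\Theta$ would lie on a convex quadric.

Fix $\theta_0\in\operatorname{supp}S$. Let $\ell(s)\ge|\theta_0|$ increase to $\infty$ so slowly that (14) is uniform on $|y|\le\ell(s)$. Put
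$$I(s)=\{|\alpha(e^s)\theta|:\theta\in\operatorname{supp}S,\ |\theta|\le\ell(s)\}.$$
By (14) and (15) with $r=0$, the squares of the elements of $I(s)$ differ from $|\alpha(e^s)\theta_0|^2$ by $o(a(s))$. By (2), (14) and (15), there is $s_\delta$ such that $I(s+r)$ lies strictly below $I(s)$ whenever $s\ge s_\delta$ and $\delta\le r\le2\delta$. By iteration this holds for all $r\ge\delta$.

Now let $T$ be the maximum of $s_1$ and a standard exponential variable independent of $\Theta$. Put $X=\alpha(e^T)\Theta$ if $|\Theta|\le\ell(T)$, and $X=\alpha(e^T)\theta_0$ otherwise.

In a sample of size $n$, the gap between the two largest $T_i$ exceeds $\delta$ with probability tending to $e^{-\delta}$. As $\delta$ is arbitrary, $X_n^*$ is the observation with the largest $T_i$ with probability tending to one. Since $ne^{-\max T_i}\Rightarrow W$, (2) gives $\alpha(n)^{-1}X_n^*\Rightarrow W^B\Theta$. ∎

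**Remark**

For the Euclidean norm and a limit as in Theorem 1, the mark $U$ can be omitted from the conclusion (i): we have $nP[\alpha(n)^{-1}X\in\cdot\,]\to\nu$ vaguely on $\mathbb R^d$.

Indeed, for each limit point $q$, the function $h(e^s)$ is a strictly increasing exponential polynomial. Its exponents have nonnegative real parts, since $\rho\ge0$. So $h(\infty)=\infty$. Along the corresponding subsequence, the ordering used in Step 7 then shows that points with $y$ in a given compact set eventually have $u$ below a fixed bound.

De Haan and Resnick found a normal limit in the plane and noted that their example does not extend to other dimensions. No other distribution or affine norming can produce one.

**Corollary.**

*For the Euclidean norm, a nonsingular normal law is a limit in (1) if and only if $d=2$.*

**Proof:**

For $d=2$ take $X$ itself normal with mean zero and identity covariance. Then $\sqrt n\,X_n^*$ is standard normal.

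Conversely, let the limit $\mu$ be standard normal. Take $V$ and $B$ from Step 6, and $q$ and $\beta$ from the proof of necessity above. By (11), $V$ is a quadratic polynomial. Its Laplace transform is $(1+t)^{-1}$, which forces $V=(y_1^2+y_2^2)/2$ in suitable orthonormal coordinates. So $d\ge2$.

By (13), $q$ is an increasing affine function of $V$, and hence $\beta=1$. If $d>2$, then $e^{-sB}\mu$ has covariance $\mathrm{diag}(e^{-s},e^{-s},1,\dots,1)$. This gives $\rho=0$, contradicting (c). ∎

## Acknowledgement.

Several ideas are borrowed. Affine limits of exponential families on the line were studied by Balkema, Klüppelberg and Resnick (1999). The use of Gabber's theorem in Step 3 follows Fernando (1990). The stepping argument in Step 6 is a backward version of the attractor argument for asymptotic pseudotrajectories in Benaïm (1999). The correction of norming maps by symmetries, and their spectral analysis, go back to the theory in Meerschaert and Scheffler (2001).

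## References.

1. Balkema, A.A. and P. Embrechts (2007). High Risk Scenarios and Extremes: A Geometric Approach. European Mathematical Society, Zürich.
2. Balkema, A.A., C. Klüppelberg and S.I. Resnick (1999). Limit laws for exponential families. Bernoulli, 5, 951–968.
3. Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics 1709, 1–68.
4. Billingsley, P. (1966). Convergence of types in k-space. Z. Wahrscheinlichkeitstheorie, 5, 175–179.
5. Bochnak, J., M. Coste and M.-F. Roy (1998). Real Algebraic Geometry. Springer, Berlin.
6. Coffman, C.V. (1964). Asymptotic behavior of solutions of ordinary difference equations. Trans. Amer. Math. Soc., 110, 22–51.
7. Fernando, S.L. (1990). Lie algebra modules with finite-dimensional weight spaces, I. Trans. Amer. Math. Soc., 322, 757–781.
8. Gabber, O. (1981). The integrability of the characteristic variety. Amer. J. Math., 103, 445–468.
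9. Haan, L. de and S.I. Resnick (1979). On the observation closest to the origin. Report 7926/S, Econometric Institute, Erasmus University, Rotterdam.
10. Heffernan, J.E. and S.I. Resnick (2007). Limit laws for random vectors with an extreme component. Ann. Appl. Probab., 17, 537–571.
11. Meerschaert, M.M. and H.-P. Scheffler (2001). Limit Distributions for Sums of Independent Random Vectors. Wiley, New York.
12. Scheffler, H.-P. and S. Stoev (2017). Implicit extremes and implicit max-stable laws. Extremes, 20, 265–299. arXiv:1411.4688.
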